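# How many activities must start at once? Sharp bounds for regularized equilibria and Becker's household model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider monotone equilibrium problems on a budget simplex with $m$ activities, regularized by a strictly skew-symmetric mapping and differentiable in the second argument. In each period an agent starts at most $w$ activities, settles at the equilibrium over the activities available, and loses those left idle. If $w\ge m/2$, the regularized equilibrium can be reached from every starting routine in at most $3\lceil m/2\rceil$ periods. If $w<m/2$, it may be unreachable. It may also be reachable only after $2^{\Omega(m-2w)}$ periods, whatever the agent chooses. For strongly monotone Lipschitz problems with condition number $\kappa$, every $w>\kappa^2$ suffices for reachability, and this is optimal up to a constant factor. For $w=1$, deciding reachability is PSPACE-complete. All the lower bounds hold for affine strongly monotone problems.

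**Keywords** Equilibrium problem · Skew-symmetric regularization · Extensive moves · Lower bounds · Household behavior

## 1 Introduction

Let $[m]=\{1,\dots,m\}$ and $S>0$, and let
$$K=\Big\{x\in\mathbb R^m_+:\ \sum_j x_j\le S\Big\}$$
be the budget set of Becker (1965), with each activity measured by its expenditure. Take $F:K\times K\to\mathbb R$ such that

- (P1) $F(x,x)=0$;
- (P2) $F(\cdot,y)$ is upper semicontinuous;
- (P3) $F(x,\cdot)$ is convex and lower semicontinuous;
- (P4) $F(x,y)+F(y,x)\le0$.

The problem $EP(F,K)$ asks for $x\in K$ with $F(x,y)\ge0$ for all $y\in K$. Cruz Neto et al. (2022) regularize it by
$$F_\lambda(x,y)=F(x,y)+\lambda\big(\varphi(x,y)-\varphi(x,x)\big).\tag{1}$$
Here $\varphi$ is continuous, convex in $y$ and *skew-symmetric*, meaning that $\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0$. Their Theorem 6(i) concerns points $x^k\in K$ with $F_{\lambda_k}(x^k,\cdot)\ge-\delta_k$ on $K$. It states that if $\lambda_k,\delta_k\to0$, then the cluster points of $\{x^k\}$ solve $EP(F,K)$.

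Those authors interpret $\{x^k\}$ as the history of a household. They distinguish *intensive* moves, which change the levels of current activities, from *extensive* moves, which start or stop activities and involve costs of becoming able to act. Their model is confined to intensive moves. Each $x^k$ is computed over all of $K$, so every activity is always available. We ask how much of their theorem survives when idle activities are lost and at most $w$ can be started per period.

Processes of this kind occur in several fields.

- In simplicial decomposition for variational inequalities, unused columns are dropped only under safeguards (Lawphongpanich and Hearn 1984).
- For convex objectives, $w=1$ suffices. Exponential lower bounds and PSPACE-hardness are known there for particular insertion rules (De Loera et al. 2020; Disser and Mosis 2026). Bach et al. (2025) give a bound for all rules, but for convex *maximization*.
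- Without an objective function, pivoting can cycle (Stickney and Watson 1978; Gärtner et al. 2008).
- In ecology, the process describes the assembly of a stable Lotka–Volterra community by invasions (Serván and Allesina 2021; Almaraz et al. 2022). The three-species system of May and Leonard (1975) can have a stable state that single invasions never produce.

Thus failure for $w=1$ is classical. To our knowledge, the value of $w$ that guarantees success, and the length of the best route, have not been determined for monotone problems.

Our first aim is to find this value, for strictly skew-symmetric $\varphi$ and data differentiable in the second argument. It is exactly $\lceil m/2\rceil$ in terms of the dimension (Theorems 1 and 3). It has order $\kappa^2$ in terms of the condition number (Theorems 2 and 4). Our second aim is to describe what happens below the threshold. The shortest route can become exponentially long (Theorem 5), and for $w=1$ its existence is PSPACE-complete to decide (Theorem 6). These bounds apply to every rule for choosing the new activities, even one that knows the solution.

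Section 2 fixes the definitions. Section 3 constructs routes, and Section 4 gives the lower bounds. Section 5 returns to the regularization algorithm, Section 6 treats the household, and Section 7 concludes.

## 2 Preliminaries

Fix $\lambda>0$ and write $E=F_\lambda$. We assume that $\varphi$ is *strictly* skew-symmetric, that is, its defining inequality is strict for $x\ne y$. We also assume differentiability on the diagonal:

(D) for each $x\in K$ there is $G(x)\in\mathbb R^m$ such that
$$\lim_{t\downarrow0}\frac{E(x,x+t(y-x))}{t}=\langle G(x),y-x\rangle\qquad(y\in K).$$

For $J\subset[m]$, put $K_J=\{x\in K:\operatorname{supp}x\subset J\}$. The bifunction $E$ satisfies (P1)–(P3), so $EP(E,K_J)$ has a solution by the inequality of Fan (1972). The solution is unique because $E(x,y)+E(y,x)<0$ for $x\neq y$. We denote it by $x(J)$. By convexity, it is the only point $x\in K_J$ with
$$\langle G(x),y-x\rangle\ge0\qquad(y\in K_J).\tag{2}$$
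Write $\beta(J)=\operatorname{supp}x(J)$, $B^*=\beta([m])$ and $T-i=T\setminus\{i\}$.

**Definition 1** A *routine* is a set of the form $\beta(J)$. For an integer $w\ge1$, a *move of width $w$* takes a routine $B$ to $\beta(B\cup W)$, where $|W|\le w$. A *route* is a finite sequence of moves.

**Lemma 1**

(a) If $\beta(J)\subset I\subset J$, then $x(I)=x(J)$.

(b) If $x(I)=x(J)$, then $x(I\cup J)=x(J)$.

(c) If $i,j\in\beta(T)$ are distinct, then $j\in\beta(T-i)$ or $i\in\beta(T-j)$.

*Proof* In (a), the point $x(J)$ lies in $K_I\subset K_J$, so it satisfies (2) on $K_I$. Part (b) holds because (2) is affine in $y$ and $K_{I\cup J}$ is the convex hull of $K_I\cup K_J$. If (c) failed, (a) would give $x(T-i)=x(T\setminus\{i,j\})=x(T-j)$. By (b) this point is $x(T)$, which contradicts $i\in\beta(T)$. □

By (a), a routine $B$ satisfies $\beta(B)=B$ and determines the bundle $x(B)$. Reaching $B^*$ therefore means solving $EP(F_\lambda,K)$. Parts (a) and (b) are a form of the violator space axioms (Gärtner et al. 2008; Brise and Gärtner 2009).

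**Affine problems.** Call a matrix $M$ *positive definite* if $M+M^\top$ is. Given such a matrix and $q\in\mathbb R^m$, take
$$F(x,y)=\langle Mx-q,y-x\rangle,\qquad\varphi(x,y)=\langle Mx,y\rangle.\tag{3}$$
All our assumptions hold. For each $J$, the system
$$x_j\ge0,\quad (Mx-q)_j\ge0,\quad x_j(Mx-q)_j=0\quad(j\in J),\qquad x_j=0\quad(j\notin J)\tag{4}$$
has exactly one solution. We always choose $S$ so large that these finitely many solutions lie in $K$.

The solution of the regularized problem on $K_J$ is then the solution of (4) divided by $1+\lambda$. Hence the routines, the moves and the condition number do not depend on $\lambda$. For affine problems we therefore write $G(x)=Mx-q$ and let $x(J)$ denote the solution of (4). Any example can be padded with coordinates $G_j=x_j+1$, which are never active.

**Lemma 2** Suppose $M$ is block lower triangular with positive definite diagonal blocks. Then (4) can be solved block by block. Moreover, there is a positive diagonal matrix $D$ such that $DM$ is positive definite, and $(DM,Dq)$ has the same solutions $x(J)$.

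*Proof* The first assertion is immediate, and positive row scaling preserves (4). Let $D$ equal $\varepsilon^{2b}I$ on block $b$. Then $DM$ is congruent to $D^{1/2}MD^{-1/2}$, whose blocks are $\varepsilon^{b-b'}M_{bb'}$ for $b\ge b'$. This matrix is positive definite for small $\varepsilon$. □

## 3 Existence of routes

**Theorem 1** Under the assumptions of Section 2, let $w=\lceil m/2\rceil$. From every routine, $B^*$ can be reached in at most $3w$ moves of width $w$.

*Proof* Call a set $J$ *large* if $|\beta(J)|>w$. If $J$ is not large and contains the current routine, then $\beta(J)$ is one move away: take $W=\beta(J)$ and apply Lemma 1(a). We may therefore assume that $[m]$ is large.

*Claim.* Let $T$ be a large set containing the current routine, and put $u=2w+1-|T|\in\{1,\dots,w\}$. Within $\lfloor\log_2(w/u)\rfloor+2$ moves, one can reach either $\beta(T)$ or a routine contained in a large set of the form $T-i$.

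Suppose neither is possible within $t+1$ moves. For $s\le t$, let $\mathcal C_s$ consist of the routines contained in $T$ that are reachable in at most $s$ moves. Put
$$N_s=\bigcup_{B\in\mathcal C_s}(T\setminus B).$$
Every $B\in\mathcal C_s$ has $|T\setminus B|\ge w+1$, since otherwise one more move reaches $\beta(T)$.

Let $s<t$ and $i\in N_s$. The set $T-i$ contains a member of $\mathcal C_s$, so by our supposition it is not large. Hence $R_i=\beta(T-i)$ belongs to $\mathcal C_{s+1}$. Since $R_i\ne\beta(T)$, Lemma 1(a) gives $i\in\beta(T)$.

Applying Lemma 1(c) to all pairs in $N_s$, we find $i\in N_s$ with $|R_i\cap N_s|\ge(|N_s|-1)/2$. The set $N_{s+1}$ contains the disjoint sets $T\setminus R_i$ and $R_i\cap N_s$. Thus
$$|N_{s+1}|\ge w+1+\frac{|N_s|-1}{2}.$$
The numbers $\Delta_s=2w+1-|N_s|$ therefore satisfy $\Delta_0\le w$ and $\Delta_{s+1}\le\Delta_s/2$. Since $\Delta_t\ge u$, we obtain $t\le\log_2(w/u)$. This proves the claim.

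Apply the claim repeatedly, beginning with $T=[m]$. Each repetition increases $u$, so we reach $\beta(T)$ for some large $T$ after at most
$$\sum_{u=1}^w\big(\lfloor\log_2(w/u)\rfloor+2\big)=2w+\sum_{k\ge1}\lfloor w/2^k\rfloor\le3w-1$$
moves. This routine omits fewer than $w$ activities, and one further move reaches $B^*$. □

The growth of the sets $N_s$ is in the spirit of Kalai and Kleitman (1992), but no objective function is used. The next bound does not depend on the dimension.

**Theorem 2** Assume also that $G$ is $\gamma$-strongly monotone and $L$-Lipschitz on $K$, and put $\kappa=L/\gamma$. If $w>\kappa^2$, then $B^*$ can be reached from every routine by moves of width $w$.

*Proof* Let $\mathcal C$ be the family of routines reachable from a given one, and suppose $B^*\notin\mathcal C$. Choose an inclusion-minimal set $T$ that contains a member of $\mathcal C$ and has $\beta(T)\notin\mathcal C$. Let $N$ be the set of $i\in T$ such that $T-i$ contains a member of $\mathcal C$. It is nonempty, since otherwise $T\in\mathcal C$ and $\beta(T)=T$.

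For $i\in N$, minimality gives $\beta(T-i)\in\mathcal C$. Hence $i\in\beta(T)$ by Lemma 1(a).

Put $x=x(T)$, and choose $i\in N$ for which $x_i>0$ is smallest. Let
$$x'=x(T-i),\qquad D=T\setminus\beta(T-i),\qquad d=|D|.$$
Then $D\subset N$. Also $d\ge w+1$, since otherwise $\beta(T)\in\mathcal C$. The vector $x'$ vanishes on $D$, so
$$\|x'-x\|^2\ge d\,x_i^2.\tag{5}$$

Let $v=x_i\big(\tfrac1{d-1}\mathbf 1_{D-i}-e_i\big)$. We have $x+v\in K_{T-i}$, and $x-tv\in K_T$ for small $t>0$. Thus (2) gives $\langle G(x),v\rangle=0$. Using (2) at both $x$ and $x'$, we get
$$\gamma\|x'-x\|^2\le\langle G(x'),x'-x\rangle\le\langle G(x'),v\rangle=\langle G(x')-G(x),v\rangle\le L\|x'-x\|\,\|v\|.$$
Since $\|v\|^2=x_i^2d/(d-1)$, comparison with (5) yields $w\le d-1\le\kappa^2$. This is a contradiction. □

**Remark 1** Condition (D) cannot be omitted. Take $F(x,y)=\min_jx_j-\min_jy_j$ and $\varphi(x,y)=\langle x,y\rangle$. Then $x(J)=0$ for every $J\ne[m]$, while $B^*=[m]$. Width $m$ is needed.

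## 4 Lower bounds

### 4.1 The threshold $m/2$

A *ring* of odd size $n=2w+1$ with *supplies* $q_1,\dots,q_n$ is the affine map
$$G_i(v)=v_i+v_{i-1}-q_i,\qquad i\in\mathbb Z/n\mathbb Z.$$
Its quadratic form is $\frac12\sum_i(v_i+v_{i-1})^2$, which is positive definite because $n$ is odd.

This construction is not new. A close variant is the complementarity problem of Morris (2002). Its supports reproduce the Lagarias–Shor partition of the cube (Filmus et al. 2022, Theorem 2.9).

**Lemma 3**

(a) If all supplies equal $c>0$, then $\beta([n])=[n]$, and $|\beta(J)|\le w$ for every $J\ne[n]$. If all supplies are zero, then $\beta(J)=\emptyset$ for every $J$.

(b) If $q_1=1-f$ with $0<f<1$, and the other supplies equal $1$, then $\{1,\dots,k\}$ is a routine for every $k\le n$.

*Proof* A proper subset $J$ is a union of arcs. On each arc, (4) is solved successively by $v_i=(q_i-v_{i-1})_+$.

In (a), the values on an arc alternate between $c$ and $0$. No two adjacent coordinates are active, so at most $w$ are. For $J=[n]$, the solution is $v_i=c/2$.

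In (b), for $k<n$ the values are $1-f,\,f,\,1-f,\dots$. For $k=n$, they are $(1-f)/2$ at odd indices and $(1+f)/2$ at even indices. □

We will use the following consequence repeatedly:

(L) If a ring has at most $w$ active coordinates, and its supplies are equal after a move of width $w$, then it still has at most $w$ active coordinates.

**Theorem 3** If $w<m/2$, there is a problem (3) in which no route of width $w$ leads from the empty routine to $B^*$.

*Proof* Take a ring of size $2w+1$ with unit supplies, pad it to dimension $m$, and apply (L). □

### 4.2 The threshold $\kappa^2$

**Theorem 4** For every $w\ge1$, there is a problem (3) in dimension $4w+2$ with $\kappa^2\le25w+13$ in which $B^*$ cannot be reached from some routine by moves of width $w$.

*Proof* Put $n=2w+1$, $b=\sqrt{25n/8}$ and $c_j=1+j(n-j)/n^2$. Define a circulant matrix $C$, and a matrix $N$ of order $2n$, by
$$Ce_i=\mathbf 1-\sum_{j=1}^wc_je_{i+j},\qquad N=\begin{pmatrix}C&bI\\-bI&C^\top\end{pmatrix},$$
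with indices modulo $n$.

*The condition number.* The eigenvalues of $C$ are $\nu_0=n-\sum_{j=1}^wc_j$ and $\nu_\omega=-\sum_{j=1}^wc_je^{\mathrm ij\omega}$, where $\omega=2\pi k/n$ and $0<k<n$.

The periodic second difference of $j(n-j)$ is $-2+2n\mathbf 1_{j=0}$. Hence
$$\sum_{j=0}^{n-1}j(n-j)e^{\mathrm ij\omega}=-\frac{n}{2\sin^2(\omega/2)}.$$
Together with $c_j=c_{n-j}$, this gives the first relation below. The second follows by Abel summation, since $0<c_1\le\dots\le c_w\le5/4$:
$$\operatorname{Re}\nu_\omega=\frac12+\frac1{4n\sin^2(\omega/2)},\qquad|\nu_\omega|\le\frac5{4\sin(\omega/2)}.$$
Consequently,
$$|\nu|^2+b^2\le\tfrac{25n}4\operatorname{Re}\nu\tag{6}$$
for every $\nu=\nu_\omega$. It also holds for $\nu_0$, because $1<3n/8<\nu_0<n$.

The matrix $C$ is normal. The matrix $N^\top N$ is block diagonal, with both blocks equal to $C^\top C+b^2I$. The symmetric part of $N$ is block diagonal, with both blocks equal to the symmetric part of $C$. By (6),
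$$\langle Nu,u\rangle\ge\tfrac4{25n}\|Nu\|^2,\qquad\|Nu\|\ge b\|u\|.$$
So $G(x)=N^{-1}(x-\mathbf 1)$ admits the constants $\gamma=4/(25n)$ and $L=1/b$. They give $\kappa^2=25n/2<25w+13$.

*The routines.* Since $G(\mathbf 1)=0$, the routine $B^*$ contains all $2n$ activities. For $i\in[n]$, consider
$$x^{(i)}=\Big(\sum_{j=1}^wc_je_{i+j},\ \mathbf 1+be_i\Big).$$
It satisfies $G(x^{(i)})=(-e_i,0)$. Its support $B_i$ omits exactly the $w+1$ indices $i-w,\dots,i$ of the first block. By (4), $\beta(J)=B_i$ whenever $B_i\subset J$ and $i\notin J$.

Make any move of width $w$ from $B_i$. At least one of $i-w,\dots,i$ remains unavailable; let $k$ be the last such index in this order. Then $k+1,\dots,k+w$ are available, so the move ends at $B_k$. No route leaves the family $\{B_1,\dots,B_n\}$. □

### 4.3 Exponentially long routes

Below the threshold, the solution can be reachable and yet exponentially far away.

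**Theorem 5** Let $m\ge2w+14$. There are a problem (3) and a routine $B_0$ such that:

(i) some route of width $1$ leads from $B_0$ to $B^*$;

(ii) every route of width $w$ from $B_0$ to $B^*$ has at least $2^{(m-2w)/4-8}$ moves.

The proof uses a counter that can advance only a bounded distance per move, however wide the move is. Its constraints use the folding device of Ben-Tal and Nemirovski (2001).

**Lemma 4** For $k\ge2$, there are an affine map on $\mathbb R^{4k+3}$ with positive definite matrix, a coordinate $\tau$ and a routine $B_0$ such that:

(a) after $t$ moves of any width from $B_0$, we have $\tau<2+13t$;

(b) some route of width $1$ from $B_0$ ends with $|\tau-(2^k-1)|<1/4$.

*Proof* *Step 1: a polytope.* Use nonnegative variables $\tau$, $\sigma^l$, $a_i^l$, $b_i^l$, where $l=1,2$ and $1\le i\le k$. Abbreviate
$$u_0^1=\tau,\qquad u_0^2=\tau+\tfrac12,\qquad u_i^l=a_i^l+b_i^l,$$
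and impose
$$a_i^l-b_i^l=u_{i-1}^l-2^{k-i},\qquad u_k^l+\sigma^l=2.\tag{7}$$
Write (7) as $Ax=h$, and let $Q$ be its set of nonnegative solutions. It is compact, since $u_k^l\le2$ and $u^l_{i-1}\le u^l_i+2^{k-i}$. Let $Q_J$ be the face of $Q$ with support in $J$. The affine functions $z_l=u_k^l-\frac12$ take values in $[-\frac12,\frac32]$ on $Q$.

For $1\le s\le2^k-1$, let $\xi(s)$ be the point of $Q$ with $\tau=s$ and all products $a_i^lb_i^l$ equal to zero. There $u_i^l=|u_{i-1}^l-2^{k-i}|$. By induction, $u_i^l$ is the distance from $u_0^l$ to the odd multiples of $2^{k-i}$. So exactly one pair $(a_i^l,b_i^l)$ vanishes when $2s$ is an integer, and none vanishes otherwise.

For $s=1,\frac32,\dots,2^k-\frac32$, let $J_s$ be the common support of $\xi$ on the interval $(s,s+\frac12)$. On this support, (7) makes every variable an affine function of $\tau$. It follows that $Q_{J_s}$ is the segment $[\xi(s),\xi(s+\frac12)]$. The support of each endpoint is $J_s$ with one element removed.

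As $s$ increases in steps of $\frac12$, the point $(z_1,z_2)$ runs cyclically through
$$(\tfrac12,0),\quad(0,-\tfrac12),\quad(-\tfrac12,0),\quad(0,\tfrac12).\tag{8}$$

*Step 2: a rotation.* Let $\Gamma=\frac14\nabla\tau+z_1\nabla z_2-z_2\nabla z_1$. This affine map has an antisymmetric linear part, and
$$\langle\Gamma(x),y-x\rangle=\tfrac14\big(\tau(y)-\tau(x)\big)+z_1(x)z_2(y)-z_2(x)z_1(y).\tag{9}$$
Choose $\eta>0$ with $\eta\max_{x\in Q}\|x\|\operatorname{diam}Q\le1/16$, and put $H=\Gamma+\eta I$. When $Q_J\ne\emptyset$, let $\bar x(J)$ solve the variational inequality for $H$ on $Q_J$. By (9) and the range of $z_1,z_2$,
$$\tau(\bar x(J))\le\tau(y)+4\big(3+\tfrac1{16}\big)\le\tau(y)+13\qquad(y\in Q_J).\tag{10}$$

Put $d_s=\xi(s+\frac12)-\xi(s)$. By (8), (9) and antisymmetry, $\langle\Gamma(x),d_s\rangle=\frac18-\frac14$ throughout $Q_{J_s}$. Therefore
$$\langle H(x),d_s\rangle\le-\tfrac1{16}\ \text{ on }Q_{J_s},\qquad\bar x(J_s)=\xi(s+\tfrac12).\tag{11}$$

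*Step 3: removing the equations.* Let $G^\rho(x)=\rho A^\top(Ax-h)+H(x)$. Its matrix is positive definite; denote its solutions of (4) by $x^\rho(J)$. If $y\in Q_J$, then
$$\rho\|Ax^\rho(J)-h\|^2+\langle H(x^\rho(J)),x^\rho(J)-y\rangle\le0.$$
Since $H$ is strongly monotone, $x^\rho(J)$ stays bounded as $\rho\to\infty$. The same inequality shows that its cluster points lie in $Q_J$ and solve the variational inequality there. Thus $x^\rho(J)\to\bar x(J)$.

There are finitely many sets $J$. We can therefore fix $\rho$ so large that, whenever $Q_J\neq\emptyset$,
$$\operatorname{supp}x^\rho(J)\supset\operatorname{supp}\bar x(J),\qquad|\tau(x^\rho(J))-\tau(\bar x(J))|<\tfrac14.\tag{12}$$
By (11), we can also require $\langle H(x^\rho(J_s)),d_s\rangle<0$ for every $s$.

Because $Ad_s=0$, this last inequality says that $\langle G^\rho(x^\rho(J_s)),d_s\rangle<0$. The vector $d_s$ is supported in $J_s$, so by (4) the support of $x^\rho(J_s)$ is not all of $J_s$. By (11) and (12), it is exactly $\operatorname{supp}\xi(s+\frac12)$.

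Take $B_0=\operatorname{supp}\xi(\frac32)$, which is the routine obtained from $J_1$. Making $J_{3/2},J_2,\dots$ available in turn adds one activity per move and proves (b).

Finally, let $I_1,I_2,\dots$ be the sets available along any route from $B_0$, and put $I_0=J_1$. By induction and (12), $\bar x(I_t)\in Q_{I_{t+1}}$. Hence (10) gives $\tau(\bar x(I_t))\le\frac32+13t$, and (12) proves (a). □

*Proof of Theorem 5* Put $k=\lfloor(m-2w-6)/4\rfloor$. Use the following blocks, in this order:

1. a switch $r$, with $G_r=r-1$;
2. the counter of Lemma 4, with map $G^\rho(x)+\Lambda r\mathbf 1$, where $\Lambda>\|G^\rho(0)\|_\infty$;
3. a flag $f$, with $G_f=f-2^{-k}\tau+\frac12$;
4. a ring of size $2w+1$, with $q_1=1-f$ and all other supplies equal to $1$.

There are $2w+4k+6\le m$ coordinates. Pad to dimension $m$ and apply Lemma 2.

Once the switch is available, it equals $1$ forever, and the counter and flag vanish. Thus $B^*$ consists of the switch and the whole ring. Start from the routine $B_0$ of the counter.

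For (i), follow Lemma 4(b) and then start the flag, which takes a value in $(0,1)$. Fill the ring one activity at a time using Lemma 3(b). Finally, start the switch.

For (ii), property (L) shows that every route to $B^*$ has $f>0$ after some move $t\ge1$. At that time $\tau>2^{k-1}$, so the switch has not yet been started. Lemma 4(a) gives $2^{k-1}<2+13t\le15t$. Hence $t>2^{k-5}\ge2^{(m-2w)/4-8}$. □

### 4.4 Deciding reachability

**Theorem 6** Given a problem (3) with rational data and a routine $B_0$, it is PSPACE-complete to decide whether a route of width $1$ leads from $B_0$ to $B^*$.

*Proof* Each $\beta(J)$ can be computed in polynomial space by enumerating supports. Guessing the route and applying Savitch's theorem shows membership in PSPACE.

For hardness, we use the following PSPACE-complete problem (Gopalan et al. 2009). Given a 3-CNF formula and two satisfying assignments, decide whether one can pass from the first to the second through satisfying assignments, flipping one variable at a time.

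Use five levels of blocks, in which every ring has size three:

1. A switch $r$, with $G_r=r-1$.
2. For each Boolean variable, a ring with all supplies $1-r$. The variable has value $v_1$, and its negation has value $1-v_1$.
3. For each clause, a ring with all supplies equal to $r$ plus the sum of the values of its literals.
4. A flag, with $G_f=f-\frac12+r+\ell$. Here $\ell$ is the sum of the values of the literals, one per variable, that are false in the second assignment.
5. A final ring with supplies $1-f,1,1$.

Lemma 2 applies with an inverse polynomial $\varepsilon$, and $S=5m$ suffices. So the reduction runs in polynomial time.

The routine $B^*$ consists of the switch, all clause rings and the final ring. Let $B_0$ contain all clause rings, together with one coordinate in each variable ring, chosen to represent the first assignment.

Suppose $r=0$. A variable ring with support $\{j\}$ passes to $\{j-1\}$ when $j-1$ is started, and is otherwise unchanged. Thus one move changes at most one Boolean value, and any value can be flipped in one or two moves.

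A full clause ring stays full while its clause is satisfied. It becomes empty if the clause fails, and by (L) it is then never full again.

Given a path of satisfying assignments, follow it and then start the flag, which takes the value $\frac12$. Fill the final ring by Lemma 3(b), and start the switch. This reaches $B^*$.

Conversely, on a route to $B^*$ the flag must be positive at some time, by (L). Then $r=0$ up to that time, and the variable rings represent the second assignment. No clause ring has ever been emptied, so all earlier assignments were satisfying. They form the required path. □

## 5 Consequences for the regularization algorithm

Theorem 1 extends the result of Cruz Neto et al. (2022) to moves of width $\lceil m/2\rceil$, provided $\varphi$ is strictly skew-symmetric and (D) holds for each $\lambda_k$. Keep each $\lambda_k$ for at most $3\lceil m/2\rceil+1$ periods, using the first to settle into a routine for the new parameter. Each stage ends at the solution of $EP(F_{\lambda_k},K)$. If $\lambda_k\to0$, the cluster points of these endpoints solve $EP(F,K)$.

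The lower bounds persist under other regularizers and inexact solutions, provided activities below a small fixed level count as idle. Given $\theta>0$, consider iterates satisfying
$$x^k\in K_{J_k},\qquad F_{\lambda_k}(x^k,y)\ge-\delta_k\quad(y\in K_{J_k}),\qquad J_{k+1}=\{j:x^k_j>\theta\}\cup W_k,\tag{13}$$
where $|W_k|\le w$.

**Corollary 1** Let $F$ be one of the affine bifunctions of Theorems 3–5. Let $\theta$ be less than half the smallest positive coordinate of all its solutions $x(J)$. For every continuous $\varphi$, there is $\epsilon>0$ with the following property. If $0\le\lambda_k,\delta_k\le\epsilon$ for all $k$, then every sequence (13) satisfies $\{j:x_j^k>\theta\}=\beta(J_k)$.

In particular, for the example of Theorem 3 with $|J_0|\le w$, no cluster point of $\{x^k\}$ solves $EP(F,K)$.

*Proof* Let $\gamma$ be the strong monotonicity constant of $Mx-q$. Take $y=x(J_k)$ in (13), and add inequality (2) for $x(J_k)$. This gives
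$$\gamma\|x^k-x(J_k)\|^2\le\delta_k+2\lambda_k\max_{K\times K}|\varphi|.$$
For small $\epsilon$ the distance is less than $\theta$, which proves the first assertion.

In Theorem 3, no $J_k$ contains the whole ring. So each $x^k$ has a zero ring coordinate, whereas all ring coordinates of the solution equal $\frac12$. □

## 6 Application to Becker's household behavior theory

In the model of Cruz Neto et al. (2022), a household that last chose $x$ has utility $g_x(y)$ and production cost $\varphi(x,y)$. Its loss from moving is $F(x,y)=g_x(x)-g_x(y)$. A move is *worthwhile* when $F_\lambda(x,y)\le0$. Solutions of the regularized problem are *traps*, and solutions of the original problem are *desires*.

Every move in Definition 1 is worthwhile. If it leads from $x$ to $x'=x(J)$, then $x\in K_J$, and
$$F_\lambda(x,x')\le-F_\lambda(x',x)\le0.$$
The first inequality is strict when $x'\ne x$. Theorem 1 therefore supplies a short sequence of worthwhile extensive moves ending at the trap.

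Suppose first that preferences and costs do not depend on experience, so that $F_\lambda(x,y)=U(x)-U(y)$ with $U$ differentiable and strictly concave. Then width one always suffices. By Lemma 1(b), every routine other than $B^*$ can be changed by starting a single activity. Each such change increases $U$, and there are finitely many routines.

Our examples correspond to the linear experience-dependent utilities $g_x(y)=\langle q-Mx,y\rangle$. Each has a unique desire. In Theorem 3, yesterday's practice of an activity merely lowers today's taste for it and for one neighboring activity. Yet with $m=2w+1$, a household starting from inactivity must at some point start more than half of all activities together. In Theorem 5, starting one activity at a time can succeed, but no choice of $w$ activities per period avoids the exponential delay.

## 7 Conclusion

For monotone problems on a budget simplex, with a strictly skew-symmetric regularizer and condition (D), the width that guarantees reachability is exactly $\lceil m/2\rceil$. At that width, linearly many moves suffice. At any fixed smaller fraction of $m$, affine examples require exponentially many moves or admit no route. For strongly monotone Lipschitz problems, the width needed independently of dimension has order $\kappa^2$.

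We have not determined the constant in the last statement. We also do not know whether the bound $3\lceil m/2\rceil$ on the number of moves has the optimal order.
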